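# Tight Margin Bounds for Inverse Alignment without Next-Best Alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse alignment learns scoring parameters from example alignments. For scores linear in $p$ bounded parameters, Kececioglu and Kim showed how to find in polynomial time values under which each example beats every other alignment of its strings by a margin $\delta$. They assume polynomial-time algorithms for both *optimal* and *next-best* alignments.

We determine what can be done for linear scores without the second assumption. Whenever margin $\delta$ is attainable, optimal alignments alone suffice to find parameters of margin $\delta/(p+1)$ in deterministic polynomial time. More generally, if features differ from those of the examples by integers of magnitude at most $U$, and alignments are computed only to within an additive error $\Delta$, we attain margin $\bigl(\delta+p(\delta/U-\Delta)\bigr)/(p+1)$. For every $p,U,\delta,\Delta$, no larger margin can be guaranteed in polynomial time unless P = NP.

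When optimal alignments can be found in polynomial time, we also show that the exact problem is polynomial if and only if margins can be *tested* in polynomial time. In the same setting we determine, in the black-box model and to within a factor $1+o(1)$, the margin attainable with $q=o(p)$ next-best computations per example.

**Keywords:** Sequence analysis, inverse parametric optimization, linear programming, separation algorithms, Minkowski asymmetry.

## 1 Introduction

An alignment program reproduces a trusted alignment only if its scoring parameters rank that alignment first. A tie is not enough, and a tiny lead may vanish when the parameters are rounded. One therefore wants parameters under which each trusted example leads all its competitors by some *margin* $\delta$. The obstacle is that once an example is the unique optimum, an alignment algorithm simply returns it, and reveals nothing about the size of its lead.

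The main theorem of Kececioglu and Kim [10] gets around this by assuming a second algorithm, which finds a next-best alignment. Their theorem applies to arbitrary optimization problems with linear objectives. At that level of generality the assumption is a real restriction, since the next-best solution can be NP-hard to find when the best one is trivial.

We remove this assumption at the least possible cost, and also allow the alignment algorithm to err by an additive $\Delta$. Suppose scores are linear in $p$ parameters and margin $\delta$ is attainable. We find in polynomial time parameters of margin at least

$$\beta+\frac{\delta-\beta}{p+1},\qquad\text{where }\ \beta:=\frac{\delta}{U}-\Delta. \tag{1}$$

Here $U$ bounds the integer differences between the features of an example and those of its competitors. One may always take $U=\infty$, which assumes nothing about the features. For every finite $U$ there is a form of alignment for which exceeding (1) by any amount is NP-hard. For $\Delta=0$ we also identify the weakest assumption under which the full margin can be found, and bound what each next-best computation contributes.

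**Related Work.** Eppstein [4] applied the ellipsoid method to inverse parametric optimization. He makes a solution uniquely optimal, with no guarantee on the margin, given a routine that certifies uniqueness or finds another optimum. He maximizes the margin given a second-best routine. Kececioglu and Kim [10] treat optimal, near-optimal and unique-optimal alignment, and later partial examples [11]. Their assumption of bounded parameters can be dropped by the theory of Grötschel, Lovász and Schrijver [5], so we claim no novelty for that. When solutions are 0/1 vectors with freely chosen weights, Lawler's method [13] supplies the next-best solution.

More recently, Dadush, Végh and Zambelli [3] solve linear programs exactly from a separation oracle, which for the margin problem is just what is missing. Kitaoka [12] makes examples optimal by subgradient steps, with an iteration bound that can be exponential in $p$. Zattoni Scroccaro, Atasoy and Mohajerin Esfahani [19] select parameters far from the boundary of the consistent set, an idea we use in Section 3. The standard use of approximate separation [8] returns a point that the oracle accepts, which would give only the first term of (1).

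The factor $p+1$ goes back to Minkowski and Radon (see [6]): the centroid $c$ of a convex body $W\subset\mathbb R^p$ satisfies $-(W-c)\subseteq p(W-c)$. This can be approximated to a factor $1+\eta$, in time polynomial in $1/\eta$, by sampling [2] or by the vertex exchanges of Lenstra [15] and Awerbuch and Kleinberg [1]. Our main technical contribution is a deterministic polynomial-time algorithm that attains the factor exactly, even with an inexact oracle. It is guided by the known fact that nearly extremal bodies are nearly simplices [17]. To our knowledge this algorithm, bound (1), and the matching lower bounds are new.

**Overview.** Section 2 defines the problems, and Section 3 reduces them to a linear program with a weak separation algorithm. Section 4 states the main theorem and proves it from a centering algorithm, which Section 5 supplies. Section 6 gives an application to multiple alignment, and Section 7 proves the lower bounds.

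## 2 Inverse Alignment and Its Margin

Throughout, scores are minimized and are *linear* in $p\ge1$ parameters:

$$f_x(\mathcal B)=f_0(\mathcal B)+f_1(\mathcal B)\,x_1+\cdots+f_p(\mathcal B)\,x_p .$$

Alignments have polynomial size, and the features $f_j$ are rational and computable in polynomial time. The input contains examples $\mathcal A_1,\dots,\mathcal A_k$, where $\mathcal A_i$ aligns strings $\mathcal S_i$. It also contains a list of rational inequalities defining the set $X\subseteq\mathbb R^p$ of permitted parameters, which need not be bounded.

**Definition 1 (Margin).** Let $G$ be the set of affine functions $x\mapsto f_x(\mathcal B)-f_x(\mathcal A_i)$, over all $i$ and all alignments $\mathcal B\ne\mathcal A_i$ of $\mathcal S_i$. The *margin* of $x$ is $\operatorname{mar}(x):=\min_{g\in G}g(x)$. □

**Definition 2 (Inverse Unique-Optimal Alignment).** Given the examples, $X$, and a rational $\delta>0$, find $x\in X$ with $\operatorname{mar}(x)\ge\delta$, or report that there is none. □

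Taking $\delta=0$ instead gives Inverse Optimal Alignment. We distinguish three routines that an inverse algorithm might have available.

**Definition 3 (Forward Routines).** Given an example $\mathcal A_i$ and rational parameters $x$:

- a *$\Delta$-aligner* returns an alignment of $\mathcal S_i$ whose score is within $\Delta$ of optimal, where $\Delta\ge0$ is a known rational;
- a *margin test* decides, for a given rational $t>0$, whether all other alignments of $\mathcal S_i$ score at least $f_x(\mathcal A_i)+t$;
- a *next-best call* returns a best alignment of $\mathcal S_i$ other than $\mathcal A_i$. □

**Definition 4 (Spread).** An integer $U\ge1$ is a *spread bound* if the gradient of every $g\in G$ has integer entries in $[-U,U]$. The value $U=\infty$ is always a spread bound, and then $\delta/U:=0$. □

A spread bound places no condition on $f_0$.

## 3 Reduction to Separation with Slack

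The solutions we seek form the polyhedron

$$T:=\{x\in X:\ g(x)\ge\delta\ \text{ for all } g\in G\}.$$

An aligner cannot in general separate over $T$, but it supports a weaker operation. We define this for an arbitrary finite set $G$ of rational affine functions.

**Definition 5 (Separation with Slack).** For a rational $\beta\le\delta$, a *$\beta$-separator* takes a rational $y\in X$ and returns a rational affine function $h$ such that $h\ge0$ on $T$, and

$$g(y)\ \ge\ \beta+\min\{0,h(y)\}\qquad\text{for every nonconstant } g\in G. \quad □$$

So either $h\geq 0$ is an inequality for $T$ that $y$ violates, or $y$ meets the lower threshold $\beta$.

**Lemma 1.** *For $\delta\ge0$ and spread bound $U$, a $\beta$-separator with $\beta=\delta/U-\Delta$ can be implemented by $2pk$ calls to a $\Delta$-aligner.*

*Proof.* Let $\rho=\delta/U$. For each example $\mathcal A_i$ and each $d\in\{\pm\rho e_1,\dots,\pm\rho e_p\}$, call the aligner at $y+d$. From its answer $\mathcal B$ form the candidate $x\mapsto f_{x+d}(\mathcal B)-f_{x+d}(\mathcal A_i)$. Return the candidate $h$ that is least at $y$.

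Each candidate is either zero or of the form $g(x)+\nabla g\cdot d$ with $g\in G$. Since $|\nabla g\cdot d|\le\delta$, it is nonnegative on $T$.

The guarantee of the aligner gives $g(y+d)\ge h(y)-\Delta$ for all $g\in G$ and all $d$. If $g$ is nonconstant, some $d$ has $\nabla g\cdot d\le-\rho$. This holds by integrality when $U$ is finite, and trivially when $U=\infty$. Hence $g(y)\ge\rho-\Delta+h(y)$. □

## 4 Solving the Linear Program

A separator that can vouch only for the threshold $\beta$ is nevertheless enough to move part of the way from $\beta$ to $\delta$.

**Theorem 1 (Solving with Slack).** *Suppose $T\neq\emptyset$. Given $X$, $\delta$, $\beta$, a $\beta$-separator, and a bound $b$ on the encoding length of the functions in $G$ and those the separator returns, a deterministic algorithm finds $x\in X$ with*

$$g(x)\ \ge\ \delta':=\frac{\delta+p\beta}{p+1}\qquad\text{for all } g\in G.$$

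*Its running time and number of calls are polynomial in $p$, $b$, and the encoding lengths of $X,\delta,\beta$.* □

Together with Lemma 1, this gives part (a) of our main result.

**Theorem 2 (Complexity of Inverse Alignment).** *Consider any form of alignment with a linear scoring function and a polynomial-time $\Delta$-aligner. Let a rational $\delta\ge0$ and a spread bound $U$ be given, and set $\beta=\delta/U-\Delta$.*

*(a) If some point of $X$ has margin at least $\delta$, then a point of $X$ with margin at least $\beta+(\delta-\beta)/(p+1)$ can be found in deterministic polynomial time.*

*(b) If $\Delta=0$, then Inverse Unique-Optimal Alignment can be solved in polynomial time if and only if there is a polynomial-time margin test.*

*(c) Suppose $\Delta=0$ and some point of $X$ has margin at least $\delta$. For any integer $q\ge0$ and $\xi,\zeta\in(0,1)$, a randomized algorithm that makes at most $q$ next-best calls per example finds, with probability at least $1-\zeta$, a point of $X$ with margin at least*

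$$\beta+(1-\xi)\,\frac{q+1}{\bigl(\sqrt p+\sqrt{q+1}\bigr)^2}\,(\delta-\beta).$$

*Apart from these calls, its time is polynomial in the input length, $q$, $1/\xi$ and $\log(1/\zeta)$.* □

A next-best call answers a margin test, so part (b) contains the unique-optimal case of [10, Theorem 2]. Part (a) needs neither routine. When margin $\delta>0$ is attainable, it has the following consequences.

- An exact aligner always yields margin $\delta/(p+1)$.
- An exact aligner yields the full margin $\delta$ if $U=1$. It also does so if $f_0=0$ and $X$ is a cone, since the output can then be multiplied by $p+1$.
- An aligner with error $\Delta<\delta/p$ yields parameters under which every example is exactly and uniquely optimal.

Parts (a) and (c) do not detect that margin $\delta$ is unattainable. Section 7 shows that this is coNP-hard.

We use three standard polynomial-time algorithms.

- **(E)** Given a box and $v>0$, the ellipsoid method generates rational points $y_1,y_2,\dots$, receiving after each $y_t$ a nonzero rational vector $a_t$. When it stops, the set of $x$ in the box with $a_t\cdot x\ge a_t\cdot y_t$ for all $t$ has volume less than $v$ [5, Theorem 3.2.1].
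- **(S)** For a polyhedron, bounded or not, defined by inequalities of bounded encoding length, an exact separation algorithm lets us find a point or report emptiness. It also lets us find the affine hull and a relative interior point [5, Chapter 6].
- **(L)** Given $c\in\mathbb Q^p$ and rational $\gamma\in(0,1)$, basis reduction finds $z\in\mathbb Z^p$ and an integer $1\le n\le2^{p^2}\gamma^{-p}$ with $\|nc-z\|_\infty\le\gamma$ [14, Proposition 1.39].

We also use the following theorem, which is proved in Section 5.

**Theorem 3 (Centering).** *Let $W\subseteq\mathbb R^p$ be an unknown convex set and $x^*\in\mathbb R^p$ an unknown point. Call the integer points of $W\cap[-N,N]^p$ good. Suppose we have $p+1$ affinely independent good points, and a routine* Best *that, for any rational affine function $\ell$, returns a good point $y$ with $\ell(y)\ge\ell(x^*)$. Then a deterministic algorithm, with time and number of calls polynomial in $p$ and $\log N$, finds a rational point*

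$$c\ \in\ \tfrac1{p+1}\,x^*+\tfrac p{p+1}\,W. \quad □$$

**Solving with Slack.** We now prove Theorem 1. Distances are in the maximum norm. Call the inequalities of $X$, together with $g\ge\delta'$ for $g\in G$, the *targets*. We can compute positive integers $R,L,D$ of polynomial length such that:

- $T$ contains a point $x^*\in[-R,R]^p$, by Cramer's rule;
- the gradients of all targets and all functions $h$ have 1-norm at most $L$;
- each target becomes integral when multiplied by some positive integer at most $D$.

Set $H=DL$, $Q=2^{p^2}(2H)^p$ and $r=1/(12HQ)$. Let $C$ be the cube of radius $r$ about $x^*$. Let $W$ be the convex set of points that satisfy, to within an additive $5Lr$, all inequalities of $X$ and all inequalities $g\ge\beta$ with $g\in G$ nonconstant.

*Examining a point.* Given a rational $y$, we either *accept* it or find a vector $a$ with $a\cdot x>a\cdot y$ for all $x\in C$. If $y\notin[-R-1,R+1]^p$, a facet of this box supplies $a$. Otherwise we look by linear programming for $y'\in X$ within distance $r$ of $y$. If there is none, a Farkas certificate separates $y$ from $X+[-r,r]^p\supseteq C$.

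If there is one, call the separator at $y'$. When $h(y')<-2Lr$, we have $h(y)<-Lr\le h(x)$ for all $x\in C$, so we take $a=\nabla h$. Otherwise we accept $y$. In that case $g(y')\ge\beta-2Lr$ for all nonconstant $g$, so every point within distance $2r$ of $y$ lies in $W$.

*Implementing* Best. We may assume $\ell$ is nonconstant, since for constant $\ell$ the answer to any other query will do. Run (E) on $[-R-1,R+1]^p$ with $v=r^p$. Answer a rejected point with its vector $a$, and an accepted point with $\nabla\ell$.

Some accepted point has $\ell(y)\ge\ell(x^*)$. Otherwise the set $\{x\in C:\ell(x)\ge\ell(x^*)\}$, whose volume is $(2r)^p/2\ge r^p$, would survive every cut. Take the accepted point with largest $\ell$, and round each coordinate to a multiple of $r$ in a direction that does not decrease $\ell$.

The resulting point $y$ lies in $W$, as do $y+re_1,\dots,y+re_p$. After scaling by $1/r$, we thus have both Best and the starting points of Theorem 3, with $N=(R+1)/r+2$.

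*Rounding.* Theorem 3 returns $c=(x^*+pw)/(p+1)$ for some $w\in W$. Since $x^*\in T$, the point $c$ violates no target by more than $5Lr$. (A constant $g$ satisfies $g\ge\delta\ge\delta'$ everywhere.) So in integral form $a\cdot x\ge a_0$, each target has $\|a\|_1\le H$ and $a\cdot c\ge a_0-5Hr$.

Apply (L) to $c$ with $\gamma=1/(2H)$. Then $n\le Q$, and for every target

$$a\cdot z-na_0\ \ge\ -5HrQ-\tfrac12\ >\ -1 .$$

The left side is an integer, so it is nonnegative. Hence $z/n$ satisfies every target. This proves Theorem 1 and Theorem 2(a).

**Solving with a Margin Test.** For part (b), an algorithm for the inverse problem performs a margin test when given one example and $X=\{x\}$.

For the converse, by (S) it suffices to separate a rational point $y$ from $T$. We check $y\in X$ directly and test whether $\operatorname{mar}(y)\ge\delta$. If the test fails, we must produce $g\in G$ with $g(y)<\delta$. We do this by a standard lexicographic perturbation.

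Let the integer $M$ bound the numerators and denominators of all coefficients in $G$, and let $n$ be a common denominator of the entries of $y$. All coefficients, and all values $g(y)$, have denominator at most $E:=nM^{p+1}$. Distinct such numbers differ by at least $1/E^2$. Set $\gamma=1/(8ME^2)$ and $y'=y+(\gamma,\gamma^2,\dots,\gamma^p)$. If $g$ has gradient $a$, then

$$g(y')=g(y)+a_1\gamma+\cdots+a_p\gamma^p,\qquad \Bigl|\sum_{j>i}a_j\gamma^{\,j-i}\Bigr|\le\frac1{4E^2}\quad(0\le i\le p).$$

It follows that any $g$ attaining $\operatorname{mar}(y')$ also attains $\operatorname{mar}(y)$. Moreover the number $g(y')$ determines $g$. The nearest rational with denominator at most $E$, which continued fractions find, is $g(y)$. Subtracting it, dividing by $\gamma$ and repeating gives $a_1,\dots,a_p$.

Now align all the examples at $y'$. If one is beaten, the largest deficit identifies a $g$ attaining $\operatorname{mar}(y')$. Otherwise $\operatorname{mar}(y')$ is a rational in $[0,\delta+1]$ with denominator at most $E\gamma^{-p}$. Binary search with the margin test determines it exactly, and we decode $g$ from it. In both cases $g(y)=\operatorname{mar}(y)<\delta$. If this $g$ is constant, we report that $T$ is empty.

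**Solving with Few Next-Best Calls.** For part (c) we use a centroid method in the style of [2], with cuts placed at a level strictly between $\beta$ and $\delta$. By part (a) we may assume $\beta<\delta$. With $R$ and $x^*$ as above, let

$$K_0:=\{x\in X\cap[-R,R]^p:\ g(x\pm\beta e_j)\ge0\ \text{ for all } g\in G \text{ and all } j\}.$$

The aligner separates exactly over $K_0$. For nonconstant $g$ write $\hat g=(g-\beta)/(\delta-\beta)$. As in Lemma 1, $x^*\in K_0$ and $\hat g\ge0$ on $K_0$. Also $\hat g(x^*)\ge1$.

Let $a=(q+1)/p$, and choose a rational $\omega$ with $\sqrt a\le\omega\le(1+\xi/2)\sqrt a$. Set $t=\omega/(1+\omega)$ and $\theta=t/(1+\omega/a)$. Then

$$1/\theta=(1+1/\omega)(1+\omega/a)\le(1+\xi/2)\,(1+1/\sqrt a)^2 .$$

So it suffices to reach margin $\beta+(1-\xi/2)\theta(\delta-\beta)$. Call a point with this margin *successful*. For $s=0,\dots,q$ do the following.

1. Find $c_s\in K_s$ such that $\ell(c_s)$ is at least $1-\xi/2$ times the mean of $\ell$ over $K_s$, for every affine $\ell$ that is nonnegative on $K_s$.
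2. If $s=q$, output $c_s$. Otherwise make one next-best call per example to find $g_s$ attaining $\operatorname{mar}(c_s)$.
3. If $c_s$ is successful, output it. Otherwise $g_s(c_s)<\delta$, so $g_s$ is nonconstant. Set $K_{s+1}=K_s\cap\{\hat g_s\ge t\}$.

Suppose the output is unsuccessful. Then it is $c_q$, and for the analysis we define $g_q$ and $K_{q+1}$ in the same way. Every $K_s$ contains $tx^*+(1-t)K_0$. Measuring volume in the affine hull of $K_0$, we get

$$\operatorname{vol}K_{q+1}\ \ge\ (1-t)^p\operatorname{vol}K_0\ \ge\ e^{-p\omega}\operatorname{vol}K_0 .$$

Hence some $s\le q$ has $\operatorname{vol}K_{s+1}\ge e^{-\sigma}\operatorname{vol}K_s$, where $\sigma=\omega/a$.

Let $F(v)$ be the fraction of $K_s$ on which $\hat g_s\ge v$. By the Brunn–Minkowski inequality $F$ is log-concave. As $F(0)=1$ and $F(t)\ge e^{-\sigma}$, the mean of $\hat g_s$ over $K_s$ is at least

$$\int_0^t e^{-\sigma v/t}\,dv\ =\ \frac t\sigma\,(1-e^{-\sigma})\ \ge\ \frac t{1+\sigma}\ =\ \theta .$$

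Then $c_s$ was successful, a contradiction.

It remains to implement Step 1. By (S) we obtain the affine hull of $K_s$, and within it a ball inside $K_s$ whose radius has polynomial encoding length. We can then sample $K_s$ to within total variation distance $\zeta'$ of uniform, in time polynomial in the input length and $\log(1/\zeta')$ [5, 16].

In isotropic coordinates, with the centroid at the origin, $K_s$ contains the unit Euclidean ball and lies in the ball of radius $p+1$ [9, Theorem 4.1]. By Hoeffding's inequality, the average $c_s$ of polynomially many samples has norm at most $\xi/2$, except with probability $\zeta/(q+1)$. In that case $c_s$ is a convex combination of the centroid, with weight $1-\xi/2$, and a point of $K_s$. This gives the property in Step 1, and completes the proof of Theorem 2.

## 5 Finding a Center

We prove Theorem 3. Call a point satisfying its conclusion a *center*, and set

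$$m=p+1,\qquad \kappa=\frac1{16m},\qquad \eta_0=\frac{\kappa}{2m^2}\le4\kappa^2 .$$

The algorithm keeps a simplex $S$ with good vertices $v_0,\dots,v_p$ and barycentric coordinate functions $\lambda=(\lambda_0,\dots,\lambda_p)$. Write $u=\lambda(x^*)$, which the algorithm does not know. Replacing $v_j$ by $z$ multiplies the volume of $S$ by $|\lambda_j(z)|$. Replacing $v_i,v_j$ by $z,y$ multiplies it by $|\lambda_i(z)\lambda_j(y)-\lambda_j(z)\lambda_i(y)|$.

If Best offers no exchange that increases the volume, the centroid of $S$ is a center. The gains can be exponentially small, however, so we cannot afford to wait for that. We show instead that a long run of small gains produces a point far enough outside an earlier simplex to make up for its imperfection.

**Recognizing a Center.** For weights $w\in\mathbb R^m$ with sum $m$, let $c(w)=\frac1m\sum_jw_jv_j$. In the next three lemmas, $z$ is a point of $W$ and $\mu=\lambda(z)$.

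**Lemma 2.** *If $w\ge u+t\mu$ coordinatewise for some $t\ge0$, then $c(w)$ is a center.*

*Proof.* The vector $\nu=w-u-t\mu$ is nonnegative with sum $p-t$. Hence $m\,c(w)-x^*=\sum_j\nu_jv_j+tz$ lies in $pW$. □

The value of $t$ may depend on $x^*$, as the algorithm needs only $w$.

**Lemma 3.** *Suppose $0<\eta\le\eta_0$, that $u_j\le1+\eta$ for all $j$, and that $u_i+u_j\le2-\kappa$ for all $i\ne j$. Suppose the least coordinate of $\mu$ is $\mu_0=-\tau$, with $\tau\ge\eta/\eta_0$. Then the weights $w_0=1-p\eta$ and $w_j=1+\eta$ for $j\ge1$ give a center.*

*Proof.* If $u_0\le w_0$, apply Lemma 2 with $t=0$. Otherwise take $t=m\eta/\tau$. Then $u_0+t\mu_0\le1+\eta-m\eta=w_0$.

For $j\ge1$ we have $u_j\le2-\kappa-u_0<1-\kappa+p\eta\le1-\kappa/2$. Also $\mu_j\le1+p\tau$, so

$$t\mu_j\ \le\ m\eta_0+mp\eta\ \le\ m^2\eta_0\ =\ \kappa/2 .$$

Thus $u_j+t\mu_j\le w_j$, and Lemma 2 applies. □

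The next lemma covers the case where we cannot rule out two coordinates of $u$ being near 1.

**Lemma 4.** *Suppose $u_j\le1+\eta_0$ and $|\mu_j|\le1+\eta_0$ for all $j$, that $\mu_0+\mu_1\ge2-\kappa$, and that*

$$\mu_iu_j-\mu_ju_i\le1+\eta_0\qquad\text{for } i\in\{0,1\},\ j\ge2. \tag{2}$$

*Let $s=(\mu_0+\mu_1-1)/m$. Then the weights $w_0=w_1=1+\kappa s$ and $w_j=1+\kappa s+\kappa\mu_j$ for $j\ge2$ give a center.*

*Proof.* The weights sum to $m$ because the $\mu_j$ sum to 1. We have $s\ge(1-\kappa)/m\ge12\kappa$, so $\kappa s\ge\eta_0$. We also have $\mu_0,\mu_1\ge1-2\kappa$.

If $u_0,u_1\le1-2\kappa$, take $t=\kappa$ in Lemma 2. For $i\in\{0,1\}$ we get $u_i+\kappa\mu_i\le1\le w_i$. For $j\ge2$ we get $u_j+\kappa\mu_j\le1+\eta_0+\kappa\mu_j\le w_j$.

Otherwise $u_i>1-2\kappa$ for some $i\in\{0,1\}$. We show that $w\ge u$, so that $t=0$ works. This is clear in coordinates 0 and 1. For $j\ge2$ with $\mu_j\ge-8\kappa$, we have $w_j\ge1+4\kappa^2\ge u_j$. For $j\ge2$ with $\mu_j<-8\kappa$, inequality (2) gives

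$$\mu_iu_j\ \le\ 1+\kappa-8\kappa(1-2\kappa)\ \le\ 1-6\kappa\ \le\ (1-2\kappa)^2 .$$

Hence $u_j\le1-2\kappa\le w_j$. □

**The Algorithm.** Starting from the given simplex, repeat the following round.

1. For each $j$ let $y_j=\mathrm{Best}(\lambda_j)$, and set $\eta=\max_j\lambda_j(y_j)-1$. If $\eta\le0$, output the centroid of $S$. If $\eta>\eta_0$, replace $v_j$ by $y_j$ for a maximizing $j$, and go to Step 4.
2. Call $\mathrm{Best}(\lambda_i+\lambda_j)$ for all $i<j$. If no returned point has value above $2-\kappa$, go to Step 3. Otherwise renumber so that a returned point $z$, with coordinates $\mu$, has $\mu_0+\mu_1>2-\kappa$, and proceed as follows.
   - If some $|\mu_j|>1+\eta_0$, replace $v_j$ by $z$ and go to Step 4.
   - Otherwise call $\mathrm{Best}(\mu_i\lambda_j-\mu_j\lambda_i)$ for all $i\in\{0,1\}$ and $j\ge2$. If a returned point $y$ has value above $1+\eta_0$, replace $v_i,v_j$ by $z,y$ and go to Step 4.
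   - Otherwise output the point of Lemma 4.
3. Record the pair $(S,\eta)$. Then replace $v_j$ by $y_j$ for a maximizing $j$ from Step 1.
4. Compare the new simplex with every record $(S',\eta')$. If one of its vertices $z$ has a coordinate at most $-\eta'/\eta_0$ with respect to $S'$, output the point of Lemma 3 for $S'$, $\eta'$ and $z$, renumbering as needed.

**Correctness.** Every value returned by Best bounds the corresponding value at $x^*$ from above. So Step 1 shows $u_j\le1+\eta$ for all $j$. Its output is therefore a center, by Lemma 2 with all weights 1 and $t=0$. For the same reason, the hypotheses of Lemma 4 hold when Step 2 gives output, and every record satisfies the hypotheses of Lemma 3 on $u$ and $\eta$.

**Running Time.** Suppose $n$ rounds finish without output. Let $V_s$ be $p!$ times the volume of the simplex at the start of round $s$. These are integers with

$$1\le V_1<\cdots<V_{n+1}\le\bar V:=p!\,(2N)^p .$$

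A round that makes no record multiplies the volume by more than $1+\eta_0$. There are $O(\eta_0^{-1}\log\bar V)$ such rounds.

For the others, let $\Gamma_s=\ln(V_{n+1}/V_s)$, and suppose round $s$ records $(S,\eta)$. Step 4 gave no output in round $n$, so the final simplex lies in the set where all coordinates with respect to $S$ are at least $-\eta/\eta_0$. This set is a copy of $S$ dilated by $1+m\eta/\eta_0$. Hence $\Gamma_s\le pm\eta/\eta_0$, and

$$\Gamma_s-\Gamma_{s+1}\ =\ \ln(1+\eta)\ \ge\ \frac\eta2\ \ge\ \frac{\eta_0}{2pm}\,\Gamma_s .$$

So each recording round multiplies $\Gamma$ by at most $1-\eta_0/(2pm)$, and no round increases it. By integrality,

$$\ln(1+1/\bar V)\ \le\ \Gamma_n\ \le\ \Gamma_1\ \le\ \ln\bar V .$$

There are therefore $O(pm\,\eta_0^{-1}\log\bar V)$ recording rounds, and $n=O(p^6\log(2pN))$.

Each round makes $O(p^2)$ calls. Every number used is computed directly from $O(p)$ integer points of $[-N,N]^p$, and has polynomial length. This proves Theorem 3.

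## 6 Application to Multiple Alignment

Theorem 1 also applies to inverse *near-optimal* alignment for some NP-hard forms, which [10, Theorem 2] does not cover. An alignment is $\epsilon$-*optimal* if it scores at most $1+\epsilon$ times the optimum.

**Corollary 1 (Near-Optimal Alignment).** *Suppose a linear form of alignment has a polynomial-time $\alpha$-approximation algorithm for parameters in $X$, and each example $\mathcal A_i$ has a constant score $s_i>0$ on $X$. Let $\alpha\ge1$ and $\epsilon\ge0$ be given rationals. If some point of $X$ makes all examples $\epsilon$-optimal, then in polynomial time we can find a point of $X$ at which every example scores within a factor*

$$(1+\epsilon)\,\alpha\,\frac{p+1}{p+\alpha}$$

*of optimal.*

*Proof.* Let $G$ consist of the functions $x\mapsto f_x(\mathcal B)/s_i$, over all $i$ and all alignments $\mathcal B$ of $\mathcal S_i$. Let $\delta=1/(1+\epsilon)$. Given $y\in X$, compute approximate alignments $\mathcal B_i$, and return the function $h(x)=f_x(\mathcal B_i)/s_i-\delta$ that is least at $y$. Then $h\ge0$ on $T$, and every $g\in G$ satisfies

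$$g(y)\ \ge\ (\delta+h(y))/\alpha\ \ge\ \delta/\alpha+\min\{0,h(y)\}.$$

Apply Theorem 1 with $\beta=\delta/\alpha$. □

For a single example with $f_0=0$, a constant positive score is just a choice of scale. Take sum-of-pairs multiple alignment in which identities cost 0, substitutions cost $\sigma$, and a letter against a space costs $\lambda>0$, with $0\le\sigma\le2\lambda$. The center-star method gives $\alpha=2$ [7].

Given one example that aligns some letter to a space, scale its score to 1 and eliminate $\lambda$, leaving $p=1$. If some choice of costs makes the example optimal, we find costs that put it within a factor $4/3$ of optimal. This holds although the alignment algorithm we call guarantees only a factor 2.

## 7 Lower Bounds

**Theorem 4 (Optimality).** *Fix $p\ge1$, a finite $U\ge1$, and rationals $\delta,\Delta\ge0$. Let $\beta=\delta/U-\Delta$ and $X=\mathbb R^p$. Consider inputs with one example for which margin $\delta$ is attainable.*

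*(a) There is a linear form of alignment with spread bound $U$ and a polynomial-time $\Delta$-aligner for which, unless* P = NP, *no deterministic polynomial-time algorithm always finds a margin greater than $\beta+(\delta-\beta)/(p+1)$.*

*(b) Let $0\le q\le p$. Suppose an algorithm learns about other alignments only through any number of calls to a $\Delta$-aligner and at most $q$ next-best calls. Then on inputs with spread bound $U$ it cannot guarantee a margin greater than*

$$\beta+\frac{q+1}{p+1}\,(\delta-\beta). \tag{3}$$

*This holds also for randomized algorithms with failure probability below $2^{-(p+1)}$.* □

Thus Theorem 2(a) is exactly tight. Apart from the factor $1-\xi$, the coefficients of $\delta-\beta$ in Theorem 2(c) and in (3) differ by a factor of at most 4, and by $1+o(1)$ when $q=o(p)$. Taking $U$ large gives both lower bounds for $U=\infty$, up to an arbitrarily small additive term.

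**The Construction.** For part (a) set $q=0$. Define

$$\Sigma=(q+1)(\delta+\Delta)+(p-q)\,\delta/U,\qquad \ell_j(x)=x_j\ \ (1\le j\le p),\qquad \ell_0(x)=\Sigma-\sum_{j=1}^px_j .$$

The example scores 0. For each $j\in\{0,\dots,p\}$ there is a *visible* alignment $\mathcal V_j$ of score $U\ell_j(x)$. For each $j$ in an unknown set $J$ there is a *hidden* alignment $\mathcal H_j$ of score $\ell_j(x)-\Delta$. Then $U$ is a spread bound.

Since $\min\{0,U\ell_j\}\le\ell_j$, returning the best among the example and the visible alignments is a $\Delta$-aligner. Its answers do not depend on $J$.

If $|J|=q+1$, margin $\delta$ is attained at the point where $\ell_j=\delta+\Delta$ for $j\in J$ and $\ell_j=\delta/U$ for $j\notin J$. For any $x$, let $j(x)$ be the least index minimizing $\ell_j(x)$. If $j(x)\in J$, then

$$\operatorname{mar}(x)\ \le\ \frac{\Sigma}{p+1}-\Delta\ =\ \beta+\frac{q+1}{p+1}\,(\delta-\beta). \tag{4}$$

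**Polynomial-Time Algorithms.** For part (a), the strings are two copies of a suitably padded word $w$ that encodes Boolean formulas $\varphi_0,\dots,\varphi_p$. Each bit string of length $|w|$ specifies an alignment: a 0 matches the corresponding letters, and a 1 deletes and reinserts that letter.

The all-zero string is the example. Nonzero strings encode indices $j$, and pairs consisting of an index and a truth assignment. Index $j$ is scored as $\mathcal V_j$. A pair whose assignment satisfies $\varphi_j$ is scored as $\mathcal H_j$. Every other alignment is scored as $\mathcal V_0$. The features are computable in polynomial time, and $J$ is the set of indices of satisfiable formulas.

Suppose an algorithm exceeded the bound in (a). Run it on any $p+1$ formulas and discard formula $j(x)$, where $x$ is its output. If it gives no output within its time bound, discard any formula. When exactly one formula is satisfiable, (4) shows that it is not discarded. When several are, at least one remains.

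This decides satisfiability by self-reduction with pruning, an argument familiar from promise problems [18]. Keep a list of at most $p$ formulas, initially just the input formula. Substitute both values of the next variable in each, and discard formulas as above until at most $p$ remain. The list contains a satisfiable formula exactly when the input is satisfiable. Once all variables are fixed, this can be checked directly. Hence P = NP.

The same encoding shows that attainability of a margin $\delta>0$ is coNP-hard to decide. Give score 0 to the example and to the satisfying assignments of $\varphi_0$, and score $\delta$ to every other alignment. The example is always optimal, and margin $\delta$ is attainable exactly when $\varphi_0$ is unsatisfiable.

**Algorithms with Few Next-Best Calls.** For part (b), first take a deterministic algorithm. On a next-best call at $y$, put $j=j(y)$ into $J$. Answer $\mathcal V_j$ if it scores no more than $\mathcal H_j$ at $y$, and $\mathcal H_j$ otherwise. This answer is correct whatever else $J$ contains.

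When the algorithm outputs $x$, put $j(x)$ into $J$, and extend $J$ to size $q+1$. Margin $\delta$ is then attainable, while $x$ satisfies (4).

For a randomized algorithm, fix for each $J$ a next-best routine that answers as above whenever $j(y)\in J$. There are at most $2^{p+1}$ sets $J$. So if the failure probability is below $2^{-(p+1)}$, some choice of random bits succeeds on all of them. This contradicts the deterministic case, and completes the proof of Theorem 4.

## 8 Conclusion

For linear scoring functions, we have determined the worst-case margin that inverse alignment can guarantee in polynomial time without next-best alignments, assuming P ≠ NP and that the requested margin is attainable. The upper bounds use nothing about strings, so they hold for any inverse parametric optimization problem that meets the conditions of Section 2. The algorithms rely on the ellipsoid method, have running times of high degree, and have not been implemented.

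Several questions remain. Can Theorem 2(c) be derandomized? Does the hardness in Theorem 4(a) occur in a form of alignment used in practice? Can Corollary 1 be extended to examples whose scores vary over $X$?
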